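# On the Accuracy of the Random Best Response Dynamics in Player-specific Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how close the random best response dynamics comes to an equilibrium of a player-specific singleton congestion game, whether or not it terminates. We consider games with $n$ players in which an additional player on a resource raises each delay on it by at least $1/(\kappa n)$ and at most $1/n$, where $2\le\kappa\le n$. Let $\eta=\ln\kappa/\ln n$.

For arbitrary strategy spaces and any number of resources, we show that after $O(n\log n)$ steps, with high probability, no player can gain more than $O(\eta)$ by deviating.

For every $\kappa$ above an absolute constant, this accuracy is tight. There are games with affine delays and two resources per player, and initial states, such that with high probability each of the first $e^{\Omega(\eta n)}$ states has $\Omega(\eta n)$ players who can gain $\Omega(\eta)$. The case $\kappa=n$ proves the conjecture of Ackermann and Röglin that the dynamics can take super-polynomial time, and extends it to approximate equilibria of constant additive accuracy.

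## 1 Introduction

In a player-specific singleton congestion game, each player picks one resource and suffers a delay that depends on the player, the resource, and the number of its users. Milchtaich [11] showed that best responses can cycle in these games, but that some sequence of best responses leads from any state to a pure Nash equilibrium. Hence the *random best response dynamics*, in which a uniformly chosen unsatisfied player moves in each step, terminates almost surely.

Ackermann and Röglin [2] proved quadratic bounds on its running time for games on trees and circles, and conjectured that no polynomial bound holds in general. They describe the dynamics by *overload* and *underload tokens*, which record deviations of the congestions from their equilibrium values. On circles tokens can only move or cancel. On other graphs, two tokens that meet can create new ones.

A single surviving pair of tokens is enough to prevent termination, although it hardly affects the delays in a large game. The running time therefore says little about what the players experience. This suggests a different question.

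**Question.** *If every single player has only a small influence on the delays, how high can the tokens pile up in the long run, and how much can a player still gain by deviating?*

We answer it in terms of the *slope ratio* $\kappa\in[2,n]$. We assume that all increments of the delay functions lie between $1/(\kappa n)$ and $1/n$, and we put
$$\eta=\frac{\ln\kappa}{\ln n}.$$

First, we prove that after $O(n\log n)$ steps, with high probability, every resource carries $O(\eta n)$ tokens and no player can gain more than $O(\eta)$ (Theorem 1). The constants do not depend on the number of resources. The proof assigns a weight of about $x\ln x$ to a pile of $x$ tokens.

Second, we prove a matching lower bound for all $\kappa\ge\kappa_0$, where $\kappa_0$ is an absolute constant (Theorem 3). We construct games in which, from a suitable initial state, the congestion of one resource oscillates with amplitude $\Omega(\eta n)$ for $e^{\Omega(\eta n)}$ steps. Throughout this time, $\Omega(\eta n)$ players can gain $\Omega(\eta)$. The delays are affine, and every player has two resources.

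Thus the possible gains tend to zero within polynomially many steps in all these games if and only if $\kappa=n^{o(1)}$. For a constant $\kappa\ge\kappa_0$, the worst-case accuracy is only $\Theta(1/\log n)$. For $\kappa=n$, a constant fraction of the players can gain a constant amount for $2^{\Omega(n)}$ steps, which implies Conjecture 1 of [2].

We have not tried to make $\kappa_0$ small. The number of resources in our construction grows with $n$, and the games differ from those simulated in [2].

### 1.1 Definitions and Notations

A game has $n$ players and a finite set of resources. Player $i$ has a set $\Sigma_i$ of admissible resources and a positive delay function $d^i_r$ for each $r\in\Sigma_i$. A *state* $S$ assigns to each player $i$ a resource $r_i\in\Sigma_i$. The *congestion* $n_r(S)$ is the number of players on $r$, and the delay of player $i$ is $d^i_{r_i}(n_{r_i}(S))$. As in [2], no player has ties between different resources. We allow real delays. Those in our lower bound are rational and can be scaled to integers.

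The game is *$\kappa$-regular* if, for all $i$, all $r\in\Sigma_i$ and all $1\le x<n$,
$$\frac1{\kappa n}\le d^i_r(x+1)-d^i_r(x)\le\frac1n .$$

A *best response* of a player is a resource that minimizes her delay, given the choices of the others. Her *regret* is the amount she saves by switching to it. She is *unsatisfied* if her regret is positive. A state without unsatisfied players is a *Nash equilibrium*.

In one step of the random best response dynamics, a uniformly chosen unsatisfied player switches to her best response. After termination we regard the state as constant. Relative to a Nash equilibrium $S^*$, resource $r$ carries $|n_r(S)-n_r(S^*)|$ *tokens*.

### 1.2 Related Work

With common delay functions, Rosenthal's potential [12] excludes cycles, and Ieong et al. [9] bound the length of best response sequences in singleton games by a polynomial. Chien and Sinclair [4] prove fast convergence to multiplicative approximate equilibria in symmetric congestion games with bounded jumps. Skopalik and Vöcking [13] show that this fails for asymmetric games with general strategy spaces.

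Player-specific singleton games have a potential if the delays are linear without offsets [6], or if the players differ only by additive constants [10]. The latter case includes $\kappa=1$. For two-sided markets, Ackermann et al. [1] prove exponential lower bounds for random better and best responses.

Babichenko [3] proves that best-reply dynamics quickly reach approximate equilibria in games with small influences and a one-dimensional aggregate. In our games the aggregate is the whole vector of congestions. For nonatomic players with heterogeneous delays on parallel routes, Cianfanelli and Como [5] prove global stability of the logit dynamics by an $\ell_1$-contraction. Our upper bound uses the same kind of monotonicity, in the approximate form that survives when a player's own weight matters. Ghosh [8] gives non-convergent examples for continuous best response dynamics with splittable flows and user-specific delays.

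Three ingredients of our lower bound come from [2]: the tokens, players who pass both kinds of tokens in the same direction (their type 3), and the creation of new tokens when two overload tokens meet.

## 2 An Upper Bound on the Regret

In this section the strategy spaces are arbitrary.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds for $2\le\kappa\le n$. Fix a $\kappa$-regular game, a Nash equilibrium $S^*$, and any initial state. With probability at least $1-C/n$, for all $t$ with $Cn\ln n\le t\le e^{c\eta^2n}$, the state after $t$ steps has at most $C\eta n$ tokens on each resource, and all regrets in it are at most $C\eta$.*

Write $e_r=n_r(S)-n_r(S^*)$, and let $s_i$ be the resource of player $i$ in $S^*$. Define
$$\psi(x)=\operatorname{sgn}(x)\ln(1+|x|),\qquad \Phi(S)=\sum_r\int_0^{e_r}\psi(x)\,dx .$$
The function $\psi$ is increasing and 1-Lipschitz. It satisfies $\psi(\gamma x)\le\psi(x)+\ln\kappa$ for all real $x$ and all $\gamma\in[1/\kappa,\kappa]$.

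**Lemma 2.** *If $b_i$ is the best response of player $i$ in $S$, then $\psi(e_{b_i})\le\psi(e_{s_i})+\ln\kappa+2$.*

*Proof.* We drop the index $i$ and assume $b\ne s$. Let $x_b$ and $x_s$ be the congestions the player would experience on $b$ and on $s$, given the choices of the others in $S$. Then
$$d_b(x_b)\le d_s(x_s)\qquad\text{and}\qquad d_b(n_b(S^*)+1)\ge d_s(n_s(S^*)).$$
Put $u=x_b-n_b(S^*)-1\ge e_b-1$ and $v=x_s-n_s(S^*)\le e_s+1$. Subtracting the two inequalities gives $\alpha u\le\beta v$ for some $\alpha,\beta\in[1/(\kappa n),1/n]$. Hence $\psi(u)\le\psi(v)+\ln\kappa$, and the Lipschitz property finishes the proof. ∎

*Proof of Theorem 1.* We may assume that $n$ is large. Consider the *lazy* process, which in each step activates one of all $n$ players uniformly and lets her play a best response.

If player $i$ moves, then $\Phi$ changes by at most
$$\psi(e_{b_i}+1)-\psi(e_{r_i}-1)\le\psi(e_{b_i})-\psi(e_{r_i})+2.$$
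The right-hand side is also an upper bound if she stays. Let $\mu=\ln\kappa+4$. By Lemma 2, the expected change is at most
$$\mu+\frac1n\sum_i\bigl(\psi(e_{s_i})-\psi(e_{r_i})\bigr)=\mu-\frac1n\sum_r e_r\psi(e_r)\le\mu-\frac{\Phi}{n}.$$
Therefore
$$\Phi_t\le\Bigl(1-\frac1n\Bigr)^t\Phi_0+\mu n+\sum_{j\le t}\Bigl(1-\frac1n\Bigr)^{t-j}\xi_j ,$$
where the $\xi_j$ are martingale differences with $|\xi_j|\le4\ln(1+n)$. Also $\Phi_0\le2n\ln(1+n)$. For each $t\ge n\ln n$, Azuma's inequality gives
$$\Pr[\Phi_t>3\mu n]\le\exp\Bigl(-\frac{\mu^2n}{32\ln^2(1+n)}\Bigr)=e^{-\Omega(\eta^2n)} .$$

Let $T=e^{c\eta^2n}$ with $c$ small. Since $\eta^2n=\Omega(n/\ln^2n)$, a union bound shows that, with probability at least $1-1/n$, we have $\Phi_t\le3\mu n$ for all $t\in[n\ln n,\,n^2T]$.

By concavity of the logarithm, resource $r$ contributes at least $\frac12|e_r|\ln(1+|e_r|)$ to $\Phi$. So at all these times
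$$|e_r|\le\Delta:=\max\{\sqrt n,\ 12\mu n/\ln n\}=O(\eta n).$$

With probability at least $1-1/n$, every player is activated between the times $n\ln n$ and $4n\ln n$. Her regret is zero right after her latest activation, and since then each congestion has changed by at most $2\Delta$. Thus all regrets are at most $4\Delta/n$ during $[4n\ln n,\,n^2T]$.

Deleting the idle steps of the lazy process yields the random best response dynamics. Its state after $t$ steps is a state of the lazy process at some time at least $t$. The lazy process needs at most $nT$ steps in expectation to make $\lfloor T\rfloor$ moves or terminate. By Markov's inequality, $n^2T$ steps suffice with probability at least $1-1/n$. ∎

## 3 A Matching Lower Bound

**Theorem 3.** *There are absolute constants $c,\kappa_0>0$ such that the following holds for $\kappa_0\le\kappa\le n$. There is a $\kappa$-regular game with $n$ players, affine delays and two resources per player, and there is an initial state, such that with probability at least $1-e^{-c\eta n}$:*

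1. *in each of the first $e^{c\eta n}$ states, at least $c\eta n$ players have regret at least $c\eta$;*
2. *the congestion of one resource rises and falls by at least $c\eta n$ at least $e^{c\eta n}$ times.*

The game has one distinguished resource, the *hub*, and $N=\Theta(\eta n)$ gadgets of constant size. When the hub becomes overloaded, each gadget takes three tokens from it. These set off the creation of many new pairs of tokens. The new overload tokens reach the hub first and overload it again, and the underload tokens remove this overload later.

The slope ratio prevents the gadgets from pushing tokens directly onto a high pile. They do so through a *lever*, which is a path of $O(1/\eta)$ resources whose piles can grow by a factor of about $\kappa$ from each resource to the next.

We first describe the game, then analyze its parts, and finally show that each overload of the hub causes another one.

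### 3.1 Our Construction

Let $W=500$ and $G=10^6$. Further absolute constants $k,R,\varepsilon,\nu,K$ are fixed in this order in Section 3.5, and $\kappa_0$ is chosen last. All of them except $\varepsilon$ are positive integers. Put $D=30R$ and $\theta=5000N$.

**Players.** We describe the game relative to a *reference state* $S^0$. The *level* of a resource is $\lambda(r)=n_r(S)-n_r(S^0)$.

A player is given by an ordered pair $(u,v)$ of resources, an integer *threshold* $h$, and an even *ratio* $\omega$ with $2\le\omega\le\kappa$. She is *at home* on $u$ and *away* on $v$. Unless stated otherwise, she is at home in $S^0$. If the resource she uses has level $x$, her delay is
$$3+\frac{x-h-1/2}{n}\ \text{ on }u,\qquad 3+\frac{x-1/2}{\omega n}\ \text{ on }v .$$
These delays are affine and $\kappa$-regular. There are no ties, because $\omega$ is even. She wants to move
$$\text{away iff }\ \lambda(u)-h-\tfrac12>\frac{\lambda(v)+1/2}{\omega},\qquad\text{home iff }\ \lambda(u)-h+\tfrac12<\frac{\lambda(v)-1/2}{\omega}.\tag{1}$$

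**The lever.** Let $\rho$ be the largest even integer that is at most $\kappa$. The lever has resources $r_0,\dots,r_L$, and $r_L$ is the hub. For each $j<L$ there are $2KN$ players $(r_j,r_{j+1})$ with threshold $0$ and ratio $\rho$. Half of them are away in $S^0$.

**Relays.** Let $Q$ be the number of players in one gadget. All resources of a gadget other than $r_0$ and $r_L$ are private to it, so their levels lie in $[-Q,Q]$. A *relay* is a player with two private resources and ratio $4Q$. By (1), a relay wants to move away iff $\lambda(u)>h$, and home iff $\lambda(u)<h$.

**Lines.** A *line with stretch $E$* has the parameters
$$p=(D+E)\nu,\qquad q=D\nu,\qquad \ell=D(D+E)\nu$$
and resources $v_0,\dots,v_\ell$. For $1\le e\le\ell$, its *link* $e$ consists of $p+q-1$ players $(v_{e-1},v_e)$ with threshold $0$. Of these, $q-1$ are away in $S^0$. One more player, the *feeder*, has $v_0$ as her away resource. Nobody else uses $v_0,\dots,v_{\ell-1}$.

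**Gadgets.** Each of the $N$ gadgets has the following parts.

- Two resources $a$ and $b$. There are $k+2$ relays $(a,b)$ with threshold $1$, called *A-players*, and $k$ relays $(b,a)$ with threshold $0$, called *B-players*.
- Three *input lines* with stretch $10R$ that end in $a$. Their links consist of relays. Their feeders, the *sensors*, have home $r_L$, threshold $\theta$ and ratio $2$.
- $G$ *output lines* with stretch $4R$ that end in $r_0$. The players of the last link, the *outlet*, have ratio $12$. The other links consist of relays. The feeders, the *triggers*, are relays with home $a$ and threshold $2$. A trigger *fires* when she moves away.
- One *observer* with home $r_L$, an away resource of her own, threshold $\theta/2$ and ratio $2$.

The A-players, B-players and triggers form the *core* of the gadget.

**Sizes.** Let $N_0=\lfloor\eta n/(3Q+6K)\rfloor$. Let $L\ge1$ be maximal with $12\rho^{L-1}\le N_0$, and let $N=\min\{N_0,\lfloor\rho^L/G\rfloor\}$. Note that $\eta n\ge\kappa$. So for large $\kappa_0$ these numbers are well defined, $\rho\ge12G$, and
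$$12\rho^{L-1}\le N\le\rho^L/G,\qquad N\ge\lfloor N_0/(12G)\rfloor=\Omega(\eta n).\tag{2}$$
Since $L\le1+\ln n/\ln\rho\le3/\eta$, we have used $QN+2KNL\le n$ players. We fill up to $n$ with satisfied players on resources of their own.

By (1), $S^0$ is a Nash equilibrium. The **initial state** arises from $S^0$ by moving all sensors away.

### 3.2 A Framework for the Analysis

For a line, let $c_e$ be the number of away players of link $e$, minus $q-1$. Let $c_0$ indicate that the feeder is away. We call $c_0$ the *input* and $c_\ell$ the *output* of the line.

Let $X$ be the sum of the outputs of all $GN$ output lines. A state is *jammed* if $|\lambda(r_0)|=6$.

**Lemma 4.** *Let $K\ge4G$. Every state reachable by best responses has the following properties.*

*(a) All $c_e$ lie in $\{0,1\}$. If $(c_{e-1},c_e)=(1,0)$, the unsatisfied players of link $e$ are its $p$ players at home. If $(c_{e-1},c_e)=(0,1)$, they are its $q$ away players. Otherwise there are none. The only exception is that in a jammed state an outlet may have no unsatisfied players.*

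*(b) We have $|\lambda(r_j)|\le6\rho^j$ for $j<L$, and $|\lambda(r_L)|\le2\rho^L$. Moreover, $\sum_j|\lambda(r_j)|\le(G+2)N$ and $X-5N\le\lambda(r_L)\le X+N$.*

*(c) For each $j<L$, at least $KN/2$ players $(r_j,r_{j+1})$ are at home, and at least $KN/2$ are away.*

*(d) A sensor or observer with threshold $h$ prefers to be at home if $X\le h-7N$, and away if $X\ge h+7N$. In both cases the margin is at least $N/n$.*

*Proof.* Suppose that all $c_e$ lie in $\{0,1\}$ and that $|\lambda(r_j)|\le6\rho^j$ for $j<L$. This is true initially. We derive the other claims and show that every move preserves these two.

By (2), $\sum_{j<L}|\lambda(r_j)|\le N$. The sum of all levels of the lever equals $X$ minus the number of away sensors and observers, and this number is at most $4N$. Together with $0\le X\le GN$ and (2), this gives (b), and (d) follows. The net number of players moved from $r_j$ to $r_{j+1}$ is $X-\sum_{i\le j}\lambda(r_i)$. Its absolute value is at most $(G+1)N$, which gives (c).

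In a line, $\lambda(v_{e-1})=c_{e-1}-c_e$. This proves (a) for relays. By (1), an outlet player follows the same rule, except that she does not enter $r_0$ at level $6$ and does not leave it at level $-6$.

Finally, a lever player moves from $r_j$ to $r_{j+1}$ only if $\lambda(r_{j+1})<\rho\lambda(r_j)$. In that case $\lambda(r_{j+1})<6\rho^{j+1}$ and $\lambda(r_j)>-6\rho^j$, so the bounds survive the move. Moves in the other direction are symmetric. ∎

We now pass to continuous time, using independent Poisson clocks.

- Each player outside the links has a clock of rate $1$ and plays a best response when it rings.
- Each link $e$ has an *up-clock* of rate $p$. A ring sets $c_e$ to $1$ if $c_{e-1}=1$.
- Each link $e$ also has a *down-clock* of rate $q$. A ring sets $c_e$ to $0$ if $c_{e-1}=0$.

A link changes by a move of a uniformly chosen unsatisfied member. In the exceptional case of Lemma 4(a), its ring has no effect. Every unsatisfied player then moves at rate $1$, so the sequence of moves is the random best response dynamics.

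For convenience, the clocks also run at negative times, during which the state is $S^0$. We count the displacement at time $0$ as a ring of every sensor.

We say that an event holds *typically* if it fails with probability $O(e^{-\Omega(N)})$, with absolute constants. Besides Chernoff bounds, we use Freedman's inequality in continuous time [7, Lemma 2.1]. For a martingale $M$ with $M_0=0$, jumps bounded by $B$, and predictable quadratic variation $\langle M\rangle$, it states that
$$\Pr[\exists t:\ M_t\ge x\text{ and }\langle M\rangle_t\le v]\le\exp\Bigl(-\frac{x^2}{2(v+Bx)}\Bigr).\tag{3}$$

### 3.3 Moving Tokens

An overload token needs time about $D$ to pass a line, and an underload token needs about $D+E$. To make this precise, let $\alpha_0(t)=\beta_0(t)=t$. Let $\alpha_e(t)$ be the first ring of the up-clock of link $e$ after $\alpha_{e-1}(t)$. Define $\beta_e(t)$ in the same way with the down-clocks, and write $\alpha=\alpha_\ell$ and $\beta=\beta_\ell$.

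Let $4/q<\varepsilon\le1$. The line is *punctual* on a time interval $J$ if, for all $t\in J$ and all $e$,
$$|\alpha_e(t)-t-e/p|\le\varepsilon/4\qquad\text{and}\qquad|\beta_e(t)-t-e/q|\le\varepsilon/4 .$$
In particular, $\alpha(t)$ is then within $\varepsilon/4$ of $t+D$, and $\beta(t)$ is within $\varepsilon/4$ of $t+D+E$.

For fixed $D$, $E$, $\varepsilon$ and $|J|$, the probability of being punctual tends to $1$ as $\nu\to\infty$. For a single $t$, this follows from Kolmogorov's maximal inequality, since the variances are at most $\ell/q^2=O(1/\nu)$. Both $\alpha_e$ and $\beta_e$ are monotone in $t$, so it suffices to apply this with accuracy $\varepsilon/8$ on a grid of mesh $\varepsilon/8$.

**Lemma 5.** *Let a line be punctual on $J$. If it has an outlet, suppose that no clock of the outlet rings in a jammed state during $J$. Then the following holds within $J$, whatever the earlier state of the line was.*

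*(a) If the input is $1$ on $[t_1,t_2)$ and $t_2-t_1\ge\varepsilon$, then the output is $1$ on $[\alpha(t_1),\beta(t_2))$.*

*(b) If the input is $0$ on $[t_1,t_2)$ and $t_2-t_1\ge E+1$, then the output is $0$ on $[\beta(t_1),\alpha(t_2))$.*

*Proof.* For (a), punctuality and $p>q$ give $\alpha_e(t_1)<\beta_{e-1}(t_2)$ for all $e$. Suppose inductively that $c_{e-1}=1$ on $[\alpha_{e-1}(t_1),\beta_{e-1}(t_2))$. Then $c_e=1$ at time $\alpha_e(t_1)$. It keeps this value at least until the first ring of its down-clock after $\beta_{e-1}(t_2)$, which is $\beta_e(t_2)$.

For (b), punctuality and $e/q-e/p\le E$ give $\beta_e(t_1)<\alpha_{e-1}(t_2)$. The same induction applies with the two values exchanged. ∎

### 3.4 Generating Tokens

Fix a gadget, and let $\sigma\in\{0,1,2,3\}$ be the sum of the outputs of its input lines. Let $f$, $g$ and $y$ be the numbers of away A-players, B-players and triggers. Then
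$$\lambda(b)=f-g,\qquad\lambda(a)+\lambda(b)+y=\sigma .$$
The rest of the game affects the core only through $\sigma$.

We call the core *at rest* if $f=g=y=0$. It is *spent* if $f=k+2$, $g=k$ and $y=0$. It is *loaded* if $\lambda(a)\ge1$, $\lambda(b)\ge0$ and $y\le1$.

**Lemma 6.**

*(a) A loaded core stays loaded as long as $\sigma$ does not decrease.*

*(b) There is a finite sequence of core players, the* reset word, *whose activation in this order has the following effects. If $\sigma=0$, it brings every core to rest. If $\sigma=3$, it makes every loaded core spent. In both cases no core player moves afterwards until $\sigma$ changes.*

*(c) If the core is spent and $\sigma=3$, then no trigger fires before the next increase of $\sigma$.*

*Proof.* (a) In a loaded core, no A-player or B-player wants to move home. Players leave $a$ only if $\lambda(a)\ge2$, and they leave $b$ only if $\lambda(b)\ge1$. Firing requires $\lambda(a)\ge3$, and hence $y=0$.

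(b) Let $\sigma=0$, and suppose that the core is not at rest. If $\lambda(b)<0$, then $g>0$ and a B-player wants to move home. Otherwise $\lambda(a)\le0$ and $f+y>0$, so an A-player or a trigger wants to move home. Repeating such moves leads to rest.

Now let $\sigma=3$, and let the core be loaded but not spent. If $\lambda(a)\ge2$, then $f=g+\lambda(b)\le k+1$, and an A-player wants to move away. If $\lambda(a)=1$ and $y=1$, the away trigger wants to move home. In the remaining case $\lambda(b)=2$ and $g<k$, so a B-player wants to move away. Each of these moves increases $f+g-y$, so repeating them makes the core spent.

Both target states are absorbing for their value of $\sigma$. To build one word that works for all starting states, treat the finitely many cases in turn. For each case, append a path to the target from the state to which the current word leads.

(c) Consider the condition that $\lambda(a)\le1$, that $y=0$, and that $g=k$ or $\lambda(b)\le0$. It holds at the start. Under this condition, the only possible core moves are A-players and B-players moving home. These moves preserve the condition, and so does a decrease of $\sigma$. ∎

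While $\sigma=3$, two tokens bounce between $a$ and $b$. Whenever they meet on $a$, a trigger can fire. We show that this happens at a rate bounded below independently of $k$.

Fix a time $t_0$, and let $Z(t)$ be the number of distinct triggers in the whole game that fire during $[t_0,t]$. A gadget is *active* if the following conditions hold:

- $\sigma=3$ and its core is loaded;
- at least $11$ of its A-players are at home;
- fewer than $G/2$ of its triggers have fired since $t_0$.

**Lemma 7.** *Fix $t\ge t_0>0$. Typically, if at least $N/2$ gadgets are active throughout $[t,t+400]$, then $Z(t+400)\ge Z(t)+16N$.*

*Proof.* Consider an active gadget with $z\ge11$ A-players at home. It has $z-2+\lambda(b)$ B-players at home. Let $Z'$ be its contribution to $Z$. The table defines a function $V$ and lists all core moves with their rates. A move of an A-player decreases $z$ by one.

| $(\lambda(a),\lambda(b),y)$ | $V$ | moves (rates) | drift of $V-12Z'$ |
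|---|---|---|---|
| $(3,0,0)$ | $1$ | A ($z$), firing ($G$) | at most $\frac{3z}{z-1}+G(4+\frac1z)-6G$ |
| $(2,1,0)$ | $1+3/z$ | A ($z$), B ($z-1$) | $\frac{4z}{z-1}-6+\frac3z$ |
| $(1,2,0)$ | $1+4/z$ | B ($z$) | $-1$ |
| $(2,0,1)$ | $5+1/z$ | A ($z$) | $-1$ |
| $(1,1,1)$ | $5$ | B ($z-1$), trigger moves home ($1$) | $-3+\frac2z$ |

The first row uses that at least $G/2$ triggers have not yet fired. All five drifts are at most $-1$, and $1\le V\le6$.

For each gadget that is active at time $t$, consider $V-12Z'$ plus the time elapsed since $t$. Stop this process when the gadget ceases to be active. If the cause is a change of $\sigma$, keep the last value of $V$.

The sum of these processes is a supermartingale with bounded jumps and total jump rate $O(N)$. By (3), it typically grows by at most $N$ during $[t,t+400]$. Under the hypothesis of the lemma, this gives
$$12\,\bigl(Z(t+400)-Z(t)\bigr)\ge400\cdot\tfrac N2-5N-N>192N.\qquad∎$$

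### 3.5 Good Gadgets

For an integer $s\ge0$, let $J_s=[s-50R,\,s+130R]$. A gadget is *good for $s$* if it meets the following conditions during $J_s$, and *bad* otherwise.

1. In every subinterval of length $R$, each of its sensors rings, and the rings of its core contain the reset word as a consecutive block.
2. None of its sensors and triggers rings twice within time $\varepsilon$.
3. All its lines are punctual.
4. No clock of its outlets rings in a jammed state.

We now fix the constants. Choose $k$ so that, with probability at least $0.99$, at least $11$ of $k+2$ clocks of rate $1$ stay silent for time $W^2+1$.

Then choose $R\ge W^2$ large, $\varepsilon$ small and $\nu$ large, in this order, so that each of Conditions 1–3 fails with probability at most $1/(12G)$. For Condition 1, cut $J_s$ into $360$ pieces of length $R/2$. Each piece contains the required rings with probability tending to $1$ as $R\to\infty$. The constant $K$ is fixed in the next proof.

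**Lemma 8.** *If $K$ is large enough, then for each $s$, typically at most $N/G$ gadgets are bad for $s$.*

*Proof.* Conditions 1–3 depend only on the gadget's own clocks. By a Chernoff bound, typically at most $N/(2G)$ gadgets violate one of them.

For Condition 4, consider
$$\Psi=\sum_{j=0}^L\frac{\lambda(r_j)^2}{2\rho^j}.$$
By Lemma 4(b), $0\le\Psi\le3(G+2)N$, and a move of a gadget player increases $\Psi$ by at most $6$.

Put $u_j=\lambda(r_j)/\rho^j$. A move from $r_j$ to $r_{j+1}$ decreases $\Psi$ by
$$\delta_j=u_j-u_{j+1}-\tfrac12\bigl(\rho^{-j}+\rho^{-j-1}\bigr)\le12 .$$
By (1), a player wants to make this move exactly if $\delta_j>0$. Moves in the other direction are symmetric. So every lever move decreases $\Psi$.

The clocks of all gadgets have total rate at most $2QN$, and typically they ring at most $4Q|J_s|N$ times during $J_s$. Let $H$ be the total decrease of $\Psi$ caused by lever moves since the start of $J_s$. Then typically $H\le C_1N$ throughout $J_s$, where $C_1=3(G+2)+24Q|J_s|$ does not depend on $K$.

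Let $\tilde H$ be the compensator of $H$. The martingale $\tilde H-H$ has jumps at most $12$ and predictable quadratic variation at most $12\tilde H$. Applying (3) at the time when $\tilde H$ reaches $2C_1N$ shows that typically $\tilde H\le2C_1N$ throughout $J_s$.

If $\lambda(r_0)=6$, then $\sum_j\delta_j\ge u_0-u_L-2\ge1$. By Lemma 4(c), $\tilde H$ then grows at rate at least $KN/2$. The same is true if $\lambda(r_0)=-6$. Hence the total time spent in jammed states is typically at most $4C_1/K$.

The number of outlet rings in jammed states thus typically has compensator at most $8QC_1N/K$. Choose $K\ge4G$ so that this is at most $N/(4G)$. By (3), there are typically at most $N/(2G)$ such rings. ∎

In particular, the bad gadgets typically contribute at most $N$ to each of $X$ and $Z$.

### 3.6 Analyzing the Oscillation

Call $X$ *low* if $X\le\theta-7N$, and *high* if $X\ge\theta+7N$. By Lemma 4(d), a sensor that rings chooses her home resource in the first case and her away resource in the second. We assume nothing about her choice for other values of $X$.

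There is a *pulse* at an integer time $s\ge60R$ if $X$ is
$$\text{low on }[s-50R,\,s],\qquad\text{high on }[s+W,\,s+2R],\qquad\text{low on }[s+8R,\,s+30R].$$

**Lemma 9.** *For each integer $s\ge0$, the following holds typically. If $s=0$ or there is a pulse at $s$, then $X\le N$ on $[s+30R,\,s+59R]$, and there is a pulse at some $s'\in[s+60R,\,s+61R]$.*

*Proof.* We measure time relative to $s$ and assume the conclusion of Lemma 8. Steps 1 and 2 concern a good gadget.

*Step 1: The gadget comes to rest.* Suppose that there is a pulse at $s$. The sensors are at home on $[-49R,0)$. By Lemma 5(b), $\sigma=0$ on $[-9R+1,\,30R-1]$. By Lemma 6(b), the core is at rest on $[-7R,\,30R-1]$.

By Lemma 5(b) again, all its output lines have output $0$ on $[28R,\,60R-2]$. Hence $X\le N$ on this interval, and $X$ is low on $[8R,\,60R-2]$.

For $s=0$ the same conclusions hold. In that case the core is at rest at all negative times as well, so $X\le N$ on all of $[0,\,60R-2]$.

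*Step 2: The core receives three tokens.* Consider a sensor. She first moves away at a time $t_1\in[0,2R]$. Her last move before time $60R-2$ is a move home at a time $t_2\le9R$. By Condition 2, she is away on $[t_1,t_1+\varepsilon)$ and on $[t_2-\varepsilon,t_2)$.

Lemma 5(a) turns these two intervals into intervals with output $1$. They overlap, because the stretch is $10R$. Lemma 5(b) applies before $t_1$ and after $t_2$. So within $[-9R+1,\,90R-3]$, the output of her line is $1$ exactly on $[\alpha(t_1),\beta(t_2))$.

Consequently, $\sigma$ rises monotonically from $0$ to $3$ during $[30R-1,\,32R+1]$. It equals $3$ at least until $40R-1$, and it does not increase again up to time $90R-3$.

The core is loaded from the first increase of $\sigma$ until its first decrease. By Lemma 6(b) it is spent at time $33R+1$. By Lemma 6(c) all its triggers are at home on $[33R+1,\,90R-3]$.

*Step 3: The effect on $X$.* Define $Z$ with $t_0=30R-1$. In a good gadget, a trigger that fires at time $\tau$ stays away for at least time $\varepsilon$. Her line therefore has output $1$ on $[\tau+30R+1,\,\tau+34R-1]$. Applying Lemma 5(b) to the periods in which the triggers are at home, and accounting for the bad gadgets, we obtain
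$$Z(t-30R-1)-N\le X(t)\le Z(t-30R+1)+N\qquad\text{for }60R-2\le t\le64R-2,\tag{4}$$
$$X(t)\le N\qquad\text{for }68R\le t\le91R.\tag{5}$$
Here $Z$ is taken to be $0$ before $t_0$.

*Step 4: $Z$ crosses the threshold quickly.* Let $t_3=30R+2W+1$. Up to this time, a good gadget has at most one away trigger. So each of its firings except the first is preceded by a trigger moving home from a state with $y=1$.

In the whole game, such moves occur at rate at most $N$. By (3), typically at most $2(2W+2)N$ of them occur during $[t_0,t_3]$. Adding the first firings and the bad gadgets gives
$$Z(t_3)\le(4W+6)N\le\theta-8N .$$

Typically, at least $0.9N$ gadgets have the following two properties, which depend only on their own clocks:

- each of the three sensors rings during $[W,2W]$;
- at least $11$ A-players do not ring during $[t_0,\,30R+W^2]$.

In a good gadget with these properties, every sensor has $t_1\le2W$. Such a gadget is therefore active throughout $I=[t_3,\,30R+W^2]$, except after $G/2$ of its triggers have fired. As long as $Z\le\theta+8N$, this exception affects at most $2(\theta+8N)/G<0.02N$ gadgets.

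By Lemma 7, typically
$$Z(t+400)\ge\min\{Z(t)+16N,\ \theta+8N\}\tag{6}$$
for all integers $t$ with $[t,t+400]\subseteq I$.

Let $t^*\ge t_3$ be the largest integer with $Z(t^*)\le\theta-8N$. Since $\theta+8N=313\cdot16N$, inequality (6) gives $t^*\le t_3+313\cdot400$. Hence $t^*+401\in I$. Applying (6) at $t^*+1$ yields $Z(t^*+401)\ge\theta+8N$.

*Step 5: The next pulse.* Put $s'=t^*+30R-1$, which lies in $[60R,61R]$.

By Step 1 and the upper bound in (4), $X$ is low on $[8R,s']$, and this interval contains $[s'-50R,\,s']$. By the lower bound in (4), $X$ is high on $[s'+403,\,64R-2]$, which contains $[s'+W,\,s'+2R]$. By (5), $X$ is low on $[s'+8R,\,s'+30R]$. ∎

*Proof of Theorem 3.* Apply Lemma 9 with a union bound over all integers $0\le s\le e^{c'N}$, where $c'>0$ is small. Typically there are times $0=s_0<s_1<\dots<s_M$ with $M=e^{\Omega(N)}$, with $60R\le s_{j+1}-s_j\le61R$, and with a pulse at each $s_j$ for $j\ge1$.

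During each pulse $X$ is high, and between two pulses it drops to at most $N$. By Lemma 4(b), the level of the hub alternates between values of at least $\theta+2N$ and at most $2N$. In particular, every period contains a step of the dynamics. Since $N=\Omega(\eta n)$, this proves the second claim.

For the first claim, Chernoff bounds and another union bound give a constant $c''>0$ such that, typically, the following holds both for the sensors and for the observers. Here we decrease $c'$ if necessary.

- At least $c''N$ of them do not ring during $(0,123R]$.
- For every integer $0\le t\le e^{c'N}$, at least $c''N$ of them ring during $[t,t+1]$ but not during $(t+1,\,t+123R]$.

Consider a time $\tau\in[s_j,s_{j+1}]$. If $j\le1$, then at least $c''N$ sensors are still away and at least $c''N$ observers are still at home.

If $j\ge2$, then at least $c''N$ sensors last rang during $[s_{j-1}+W,\,s_{j-1}+W+1]$, when $X$ was high. They are away at time $\tau$. Likewise, at least $c''N$ observers last rang during $[s_{j-1}+30R,\,s_{j-1}+30R+1]$, when $X\le N$. They are at home at time $\tau$.

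If $X(\tau)$ is low, then every away sensor has regret at least $N/n$ by Lemma 4(d). Otherwise $X(\tau)>\theta-7N\ge\theta/2+7N$, and every observer at home has regret at least $N/n$.

Thus every state up to time $s_M$ has at least $c''N$ players with regret at least $N/n$. The theorem follows from (2) by choosing $c$ small and $\kappa_0$ large. ∎
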